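\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Overlap Limits for Reed-Muller Variants on\\ Quantum Pauli and Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a two-user binary channel with additive correlated noise, Reed-Muller (RM) codes of rates $R_1,R_2$ face one constraint beyond the usual ones: their overlap $\min(R_1,R_2)$ cannot exceed a certain mutual information. We study how far this constraint, found by Abdelhadi, Sandon, Abbe and Urbanke, can be relaxed. For linear codes that keep the translation symmetry of RM codes, $\min(R_1,R_2)$ can be replaced by $R_1R_2$ and by nothing smaller. We obtain the corresponding region for any fixed number of users, and for two users with $R_1+R_2\ge1$ we attain it with quantum CSS codes. We then show that permuting one of two RM codes can relax the constraint while preserving the CSS condition. For equal rates $R>1/2$ and an infinite sequence of lengths, the new constraint is within $0.044$ of a bound that holds for all such permutations, and for $R\ge3/4$ it beats every translation-invariant linear pair. Decoding here means recovering the whole noise vector with vanishing error probability, with no bound on complexity.
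\end{abstract}

\section{Introduction}

\subsection{Reed-Muller Codes}
The code $RM(r,m)$ is the space of functions $\F^m\to\F$ of degree at most $r$. Its dual is $RM(m-r-1,m)$. These codes achieve capacity on binary memoryless symmetric channels, under bit error \cite{RP} and under block error \cite{AS}.

Abdelhadi, Sandon, Abbe and Urbanke \cite{ASAU} considered two RM codewords corrupted by correlated additive noise. They called this multiple access channel (MAC) a Q-MAC, and found the rate region of RM codes on it to be
\begin{equation}\label{eq:region}
\begin{gathered}
R_1+R_2<I_{12},\quad R_1<I_1,\quad R_2<I_2,\\
\omega<I_3,
\end{gathered}
\end{equation}
with $\omega=\min(R_1,R_2)$. The right-hand sides are defined in Section~\ref{sec:def}. The first line is the MAC capacity region. The second appears because a word common to both codes can be added to both inputs, and $\omega$ is the rate of the intersection.

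To lower $\omega$, \cite{ASAU} suggests, among other options, a pair of tensor codes with overlap $R_1R_2$, or a permutation of one RM code. No decoding theorem is proved there for either option, and both are judged likely to lose the CSS condition that a quantum code requires.

\subsection{Contributions -- Executive Summary}
We show that $R_1R_2$ is the exact limit for linear codes invariant under the translations of $\F^M$. This class contains RM codes, tensor RM codes, and all monomial codes closed under taking divisors. The limit can be reached without giving up the CSS condition.

We then pass this limit with the RM codes themselves. For equal rates we construct a permutation that preserves the CSS condition and brings $\omega$ close to the best value that any such permutation allows.

Table~\ref{tab} compares the results at the rates used as an example in \cite{ASAU}. The permutation leaves the quantum rate at $0.6$ and almost doubles the entropy of $Y$ noise that is corrected.

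\begin{table}[h]
\centering
\caption{Decodable entropy of pure $Y$ noise, $R_1=R_2=0.8$}
\label{tab}
\begin{tabular}{lcc}
\hline
CSS pair & achievable below & impossible above\\
\hline
RM codes \cite{ASAU} & $0.2$ & $0.2$\\
Translation-invariant & $0.36$ & $0.36$\\
RM and permuted RM & $0.388$ & $0.4$\\
\hline
\end{tabular}
\end{table}

\subsection{Quantum Codes and Channels}
Binary linear codes $(C_1,C_2)$ form a \emph{CSS pair} if $C_1^\perp\subseteq C_2$, or equivalently $C_2^\perp\subseteq C_1$. They then define a quantum code of rate $R_1+R_2-1$ \cite{CS,St}. A Pauli channel is a distribution on $\F^2$, where the two bits record a bit flip and a phase flip. Pure $Y$ noise is supported on $\{(0,0),(1,1)\}$. If its entropy is $H$, it has $I_1=I_2=1$, $I_{12}=2-H$ and $I_3=1-H$.

\subsection{Earlier Work on Variants of RM Codes}
Tensor RM codes were analyzed on single-user channels in \cite{ASS}. The sizes of intersections of RM codes were studied as a combinatorial problem in \cite{DO}.

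Our decoding proof follows the plan of \cite{ASAU}, which builds on the bending, sunflower boosting and list decoding of \cite{AS}. Pfister and Reeves \cite{PR} simplified boosting by using few looks and hypercontractivity, and also treated products of linear groups. We use these ideas and extend them to vector alphabets and to a channel state that is a low-degree polynomial. Our CSS tensor pair imitates the tribes function \cite{BL}. The analysis of our permutation rests on an exactness theorem of Wildon \cite{Wi}.

\section{Definitions}\label{sec:def}

\subsection{Additive MACs and overlapping codes}
\begin{definition}(Additive channel)
Let $P$ be a distribution on a finite $\F$-vector space $V$. The channel maps $X\in V$ to $Y=X+\Delta$, with $\Delta\sim P$ drawn independently at each use. For a subspace $W\le V$, let $I(W)=I[X;Y]$ with $X$ uniform on $W$.
\end{definition}
By symmetry, $I(W)$ is the capacity with inputs restricted to $W$. With $k$ users we have $V=\F^k$, and user $i$ sends coordinate $i$. The Q-MAC is the case $k=2$. There $I_{12}=I(V)$, and $I_1,I_2,I_3$ are the values of $I$ on the lines spanned by $(1,0),(0,1),(1,1)$. We write $\cP(R_1,R_2;\omega)$ for the set of $P$ satisfying \eqref{eq:region}.

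\begin{definition}(Decodability)
A sequence of tuples of linear codes is decodable on $P$ if independent uniform codewords can all be recovered from the output with probability $1-o(1)$.
\end{definition}

\begin{definition}(Translation invariance)
A linear code of length $n=2^M$, indexed by $\F^M$, is translation-invariant if it is preserved by $f\mapsto f(\cdot+z)$ for every $z\in\F^M$.
\end{definition}

For $\bm R\in[0,1]^k$, let $S$ contain each $i\in\{1,\dots,k\}$ independently with probability $R_i$. Let $\F^S\le\F^k$ consist of the vectors supported on $S$, and put
\[
\Pi_W(\bm R)=\E\dim(W\cap\F^S).
\]
For $k=2$, the inequalities $\Pi_W(\bm R)<I(W)$ over all $W\ne0$ are exactly \eqref{eq:region} with $\omega=R_1R_2$.

\subsection{Contributions -- Extended Version}
The argument has four parts.
\begin{itemize}
\item {\bf Correlation:} Translation-invariant codes intersect at least as much as independent events do. This makes $\Pi_W(\bm R)\le I(W)$ necessary (Theorem~\ref{thm:nec}).
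\item {\bf Decoding:} For a class of polynomial codes, block decoding succeeds once each subcode obtained by restricting the alphabet is below its capacity (Theorem~\ref{thm:dec}).
\item {\bf Tensoring:} A tensor power of an RM code and the dual of another can form a CSS pair while being almost independent (Theorem~\ref{thm:tensor}).
\item {\bf Permuting:} A cyclic shift controlled by a polynomial of degree $\Theta(\sqrt m)$ raises degrees little enough to keep the CSS condition, yet reduces the overlap by a constant (Theorem~\ref{thm:perm}).
\end{itemize}

\section{Main Results}

\subsection{Necessary rate region for translation-invariant codes}

\begin{theorem}\label{thm:nec}
Let $C_1,\dots,C_k$ be translation-invariant codes of length $n=2^M$ and rates $\bm R$. For $W\le\F^k$, let $\cC(W)$ consist of the words of $C_1\times\dots\times C_k$ whose $n$ symbols all lie in $W$. Then
\[
\dim\cC(W)\ge n\,\Pi_W(\bm R).
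\]
In particular, $\dim(C_1\cap C_2)\ge nR_1R_2$. If a sequence of such tuples with rates tending to $\bm R$ is decodable on $P$, then $\Pi_W(\bm R)\le I(W)$ for every $W$.
\end{theorem}

\begin{proof}
We start with two codes. View $C_1\otimes C_2$ as the space of functions $F(x,y)$ that lie in $C_1$ for each fixed $y$ and in $C_2$ for each fixed $x$. The group $\F^M$ acts on it by $F(x,y)\mapsto F(x+z,y+z)$.

A linear involution $T$ of an $\F$-space has $(T+1)^2=0$, so its fixed space has at least half the dimension. Applying this in turn to $M$ commuting generators shows that the functions fixed by the whole group form a space of dimension at least $\dim C_1\dim C_2/n$. A fixed function has the form $f(x+y)$, where $f=F(\cdot,0)=F(0,\cdot)\in C_1\cap C_2$. Hence
\begin{equation}\label{eq:harris}
\dim(C_1\cap C_2)\ge \dim C_1\dim C_2/n.
\end{equation}

For $k$ codes, let $N$ be the space of words in $W^n$ whose components $2,\dots,k$ lie in $C_2,\dots,C_k$. Project $N$ onto the first component, with kernel $N_0$ and image $N_1$. The code $N_1$ is translation-invariant, so \eqref{eq:harris} gives
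\begin{align*}
\dim\cC(W)&=\dim N_0+\dim(N_1\cap C_1)\\
&\ge(1-R_1)\dim N_0+R_1\dim N.
\end{align*}
The last line is the expected value of $\dim\cC(W)$ after $C_1$ is replaced by $\F^n$ with probability $R_1$ and by $0$ otherwise. Both replacements are translation-invariant. Repeating the step for $C_2,\dots,C_k$ yields $n\Pi_W(\bm R)$.

Finally, tell the receiver every input symbol modulo $W$. The input is then uniform on a known coset of $\cC(W)$, sent over a channel of capacity $I(W)$. Fano's inequality gives the last claim.
\end{proof}

\begin{remark}
For codes spanned by monomials, \eqref{eq:harris} is the Harris--Kleitman inequality \cite{Ha,Kl}.
\end{remark}

\subsection{Polynomial codes for additive channels}\label{sec:dec}
One decoding theorem serves both constructions. Fix $V$, $P$, an invertible linear map $\tau$ of $V$, an integer $t\ge1$ and a constant $A>0$. Let $m\to\infty$ along any infinite set, and put
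\[
J=\lceil\sqrt m/(\log m)^{1/4}\rceil,\quad m_0=m-J,\quad M=tm,
\]
and $n=2^M$. For $m_0\le j\le m$, \emph{level $j$} has index set $G_j=(\F^j)^t$, with $t$ blocks of $j$ variables. A multilinear monomial has a degree vector $d=(d_1,\dots,d_t)$.

For each $m$ we are given subspaces $V_d\le V$ that are nonincreasing in each $d_i$, with $V_d=0$ when $\sum_i d_i>M/2+A\sqrt M$. The code $\cC_j$ consists of the $V$-valued polynomials on $G_j$ in which each monomial of degree vector $d$ has its coefficient in $V_d$. It is invariant under translations and under invertible linear maps of each block.

The channel has a state function $g:G_j\to\F$ of one of two kinds:
\begin{enumerate}
\item[(a)] $g=0$;
\item[(b)] $t=1$ and $g=e_K(u_1,\dots,u_{m_0})+h$, where $e_K$ is the elementary symmetric polynomial of degree $K=\Theta(\sqrt m)$, and $h$ is uniform in $RM(K-1,j)$.
\end{enumerate}
The receiver sees $g$ and $Y_u=\tau^{g(u)}X_u+\Delta_u$ for $u\in G_j$. In both cases the law of $g$ is translation-invariant, since a translation changes $e_K$ only by terms of lower degree.

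Let $\bm W=(W_s)$ assign a subspace of $V$ to each possible state $s$. Define
\begin{align*}
\cC_j(\bm W)&=\{\bm x\in\cC_j: x_u\in W_{g(u)}\text{ for all }u\},\\
\rho_j(\bm W)&=\E\dim\cC_j(\bm W)/|G_j|,\\
\bar I(\bm W)&=\E\, I(\tau^{g(0)}W_{g(0)}).
\end{align*}

\begin{theorem}\label{thm:dec}
Suppose there is $\gamma>0$ such that $\rho_j(\bm W)\le\bar I(\bm W)-\gamma$ for all large $m$, all $m_0\le j\le m$ and all $\bm W$ that are not identically zero. Then every word of $\cC_m$ can be recovered with probability $1-o(1)$ over $g$ and the noise, by a decoder whose error probability given $g$ does not depend on the word.
\end{theorem}

\begin{proof}
Constants below do not depend on $m$. Erase each output independently with probability $\epsilon=\gamma/(2\dim V)$, and write $\bm Y^*$ and $\bm\Delta^*$ for the output and noise with these erasures. In the first two steps we fix $\bm W\neq0$ and, given $g$, take $\bm X$ uniform on $\cC_j(\bm W)$.

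\emph{Bending.} Take $j=m_0+\lceil J/2\rceil$. The chain rule and translation invariance give
\[
\rho_j(\bm W)\ge\frac{I[\bm X;\bm Y^*|g]}{|G_j|}\ge I[X_0;Y_0^*|\bm Y^*_{-0},g].
\]
Let $\mu$ be the posterior of $X_0$ given $(\bm Y^*_{-0},g)$. The right side is the expectation of a continuous function of $\mu$ and $g(0)$. If $\mu$ were always uniform on $W_{g(0)}$, it would equal $(1-\epsilon)\bar I(\bm W)\ge\rho_j(\bm W)+\gamma/2$. So the expected distance of $\mu$ from uniform is $\Omega(1)$.

By Fourier inversion there are a state $s$ and a nonzero linear form $\lambda$ on $W_s$ with the following property. Given $g(0)=s$, the bit $\lambda(X_0)$ can be guessed from $(\bm Y^*_{-0},g)$ with error at most $1/2-\eta$, for a constant $\eta>0$.

\emph{Boosting.} Condition on $g(0)=s$. For this and every higher level $j$, let $p_j$ be the error probability of the MAP guess of $\lambda(X_0)$ from $(\bm Y^*_{-0},g)$, with ties broken at random. Call $(g,\bm\Delta^*)$ the \emph{data}, and let $F\in[0,1]$ be the error probability given the data. Thus $\E F=p_j$, and $F$ does not depend on $\Delta^*_0$.

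Fix constants $b,\kappa\ge1$. Inside $G_{j+(b-1)\kappa}$ take $b$ copies of $G_j$, called petals. In each block, every petal uses the first $j-\kappa$ variables and $\kappa$ variables of its own. Any two petals meet in $G_{j-\kappa}$. Given the data on $G_{j-\kappa}$, the data on the petals are independent and identically distributed. For $g$ this holds because $e_K$ uses only shared variables and the coefficients of $h$ are independent.

On each petal, $\bm X$ restricts to a word of that petal's code $\cC_j(\bm W)$. Choose an independent uniform word $\bm c$ of this code, add $\tau^{g(u)}c_u$ to the outputs, make the level-$j$ guess, and subtract $\lambda(c_0)$. Given the data, the error indicators $E_1,\dots,E_b$ are independent, and their means are the values of $F$ on the petals. Therefore
\[
\E[E_1E_2]=\big\|\E[F\mid\text{data on }G_{j-\kappa}]\big\|_2^2 .
\]
Using a single petal also shows that $p_j$ is nonincreasing.

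Expand $F$ in the orthonormal basis of functions
\[
\psi=\chi(h-h(0))\prod_{u\ne0}\phi_u(\Delta^*_u).
\]
Here $\chi$ is a character of the group of polynomials of degree less than $K$ that vanish at $0$, and is omitted in case (a). Each $\phi_u$ belongs to a fixed orthonormal basis containing $1$. Conditioning on the data on a subspace $U\le G_j$ either fixes $\psi$ or sends it to zero.

The subspaces that fix $\psi$ are closed under intersection. For the noise factors this is clear. For $\chi$, choose coordinates in which $U$ and $U'$ are both coordinate subspaces. A polynomial vanishing on $U\cap U'$ is then a sum of monomials of no larger degree, each vanishing on $U$ or on $U'$. So there is a least subspace $U_\psi$ fixing $\psi$, and $U_\psi=0$ only for $\psi=1$.

In each block, add to the last $\kappa$ variables uniformly random linear functions of the others. Such a shear preserves the model, and hence $F$. It sends $G_{j-\kappa}$ to a product of graphs of random linear maps. Each graph contains a given $i$-dimensional space with probability at most $2^{-\kappa i}$. The dimensions of the $t$ projections of $U_\psi$ sum to at least $\dim U_\psi$. Averaging over shears therefore gives
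\begin{equation}\label{eq:corr}
\E[E_1E_2]\le\sum_\psi\hat F(\psi)^2\,|U_\psi|^{-\kappa}.
\end{equation}

In particular $\mathrm{Cov}(E_1,E_2)\le2^{-\kappa}$. By Chebyshev's inequality, a majority vote errs with probability at most $(1/b+2^{-\kappa})/\eta^2$. Thus $O(1)$ levels bring $p_j$ below any chosen constant.

From there on take $b=3$ and $\kappa=1$. For $1\le D\le m$, let $F_D$ be the part of the expansion with $|U_\psi|\le D$. Each of its terms depends on at most $D$ of the pairs $(h(u),\Delta^*_u)$, $u\ne0$. These pairs are $4D$-wise independent, because the dual of $RM(K-1,j)$ has distance $2^K>4m+1$. So $F_D$ has the second and fourth moments that it would have under full independence.

The hypercontractive inequality \cite[Ch.~10]{OD} states that a function of degree at most $D$ in independent variables, whose atoms have probability at least $\alpha$, satisfies $\|f\|_4\le\theta^D\|f\|_2$ with $\theta=\sqrt3\,\alpha^{-1/4}$. With H\"older's inequality we get
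\[
\|F_D\|_2^2=\E[FF_D]\le p_j^{3/4}\theta^D\|F_D\|_2 .
\]
A wrong majority needs two wrong petals, so \eqref{eq:corr} gives
\[
p_{j+2}\le3\big(\theta^{2D}p_j^{3/2}+p_j/D\big).
\]
Put $q=\log_2(1/p_j)$ and $D=\lfloor q/(8\log_2\theta)\rfloor$. As long as $q$ lies between a large constant and $m$, we obtain $p_{j+2}\le p_j/\sqrt q$. At least $J/5$ steps remain. The first half of them raises $q$ to $\Omega(J)$ and the second half to $\Omega(J\log J)$, unless $q$ has already passed $m$. In either case $p_m\le2^{-\Omega(J\log J)}$.

\emph{Reduction to a smaller alphabet.} Work at level $m$, and write $H(\bm W)=H[\bm X|\bm Y^*,g]$. Let $\bm W'$ be $\bm W$ with $W_s$ replaced by $\ker\lambda$. By translation invariance and Fano's inequality, the bits $\lambda(X_u)$ with $g(u)=s$ have total conditional entropy at most $nh_b(p_m)$, where $h_b$ is the binary entropy. Given these bits and $g$, the word $\bm X$ is uniform on a coset of $\cC_m(\bm W')$. Hence
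\[
H(\bm W)\le nh_b(p_m)+H(\bm W').
\]
We reach the zero code after at most $2\dim V$ such steps. So for $\bm X$ uniform on all of $\cC_m$,
\begin{align*}
n2^{-\Omega(J\log J)}&\ge H[\bm X|\bm Y^*,g]\ge I[\bm X;\bm Y|\bm Y^*,g]\\
&\ge\epsilon n\, I[X_0;Y_0|\bm Y_{-0},g].
\end{align*}
The last step is the chain rule over the erased positions.

The hypothesis implies $I(W)>0$ for every line $W$, so the translates $P_x$ of $P$ are distinct. By Pinsker's inequality, an input law $\mu$ has mutual information at least
\[
\tfrac18\sum_{x,x'}\mu(x)\mu(x')\|P_x-P_{x'}\|_1^2=\Omega(1-\max_x\mu(x)).
\]
Each symbol can therefore be guessed from $(\bm Y,g)$ with error at most $4^{-i_0}$, for an integer $i_0=\Theta(J\log J)$.

\emph{From symbols to blocks.} Decode by drawing $\bm X'$ from the posterior given $(\bm Y,g)$. By linearity, the error probability does not depend on the word sent. Both $\bm X$ and $\bm X'$ are at expected distance at most $n4^{-i_0}$ from the symbolwise guess. So they differ in more than $n2^{-i_0}$ places with probability $o(1)$.

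For a word $\bm c$ with $|\bm c|$ nonzero symbols, the posterior of $\bm X+\bm c$ is at most the square root of its likelihood ratio to $\bm X$. Hence $\Pr[\bm X'=\bm X+\bm c]\le Z^{|\bm c|}$, where
\[
Z=\max_{v\ne0}\sum_y\sqrt{P(y)P(y+v)}<1.
\]
Each binary component of $\bm c$ lies in $RM(r,M)$ with $r=\lfloor M/2+A\sqrt M\rfloor$. We use the bound of Sberlo and Shpilka \cite{SS}, in the form given in \cite[Sec.~3]{AS}: the base-two logarithm of the number of words of $RM(r,M)$ of weight at most $2^{M-i}$ is at most
\[
\sum_{l=i}^{r}17(l+2)\left[M(l-1)+\binom{M-l+1}{\le r-l+1}\right].
\]
For $l\ge i_0\gg\sqrt M$, Hoeffding's inequality bounds the binomial sum by $2^{M-l+1}e^{-l^2/(8M)}$. Also $i_0^2/M=\Theta((\log m)^{3/2})$ and $2^{M-r}\gg M^4$. So the expression is $o(2^{M-i})$, uniformly for $i_0\le i\le r$. Nonzero words have weight at least $2^{M-r}$, and thus
\[
\sum_{0<|\bm c|\le n2^{-i_0}}Z^{|\bm c|}\le\sum_{i=i_0}^{r}2^{o(2^{M-i})}Z^{2^{M-i-1}}=o(1).\qedhere
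\]
\end{proof}

The next lemma lets one sequence of codes serve a whole region of channels.

\begin{lemma}\label{lem:univ}
Let $\cP$ be a relatively open set of distributions on $\F^k$. A sequence that is decodable on every rational member of $\cP$ is decodable on all of $\cP$.
\end{lemma}
\begin{proof}
Given $P\in\cP$, choose a strictly positive distribution $\nu_0$ so close to the point mass at $0$ that $P*\nu_0\in\cP$. Convolution with $P$ preserves total mass. It maps the real functions linearly onto those whose Fourier support lies in that of $P$, a space with a rational basis. So some distribution $\nu$ near $\nu_0$ makes $P*\nu$ a rational member of $\cP$. The receiver adds noise of law $\nu$ before decoding.
\end{proof}

It is therefore enough to find, for each \emph{finite} subset of $\cP$, arbitrarily long codes with rates arbitrarily near the target and arbitrarily small error on that subset. Enumerating the rational members of $\cP$ then produces a single sequence.

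\subsection{Tensor RM codes for multiple access channels}

\begin{theorem}\label{thm:tensor}
For every $\bm R\in(0,1)^k$ there is a sequence of $k$-tuples of translation-invariant codes, with rates tending to $\bm R$, that is decodable on every $P$ with $\Pi_W(\bm R)<I(W)$ for all $W\ne0$.

If $k=2$ and $R_1+R_2\ge1$, the codes can be chosen to be CSS pairs. They are then decodable on all of $\cP(R_1,R_2;R_1R_2)$.
\end{theorem}

\begin{proof}
We first find monomial codes for which the events that a uniformly random monomial lies in $C_i$ are nearly independent, with probabilities near $R_i$.

For the first claim we extend the tensor pair of \cite{ASAU}. Take $t=k$, and let $C_i$ be spanned by the monomials with $d_i\le r_i$, where the rate of $RM(r_i,m)$ tends to $R_i$. The events are exactly independent.

For the second claim take $t$ large. Let $r$ and $r'$ be the least orders for which the RM codes in $m$ variables have rates at least $R_1^{1/t}$ and $(1-R_2)^{1/t}$. Set
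\[
C_1=RM(r,m)^{\otimes t},\qquad C_2=\big(RM(r',m)^{\otimes t}\big)^\perp .
\]
Since $R_1\ge1-R_2$, we have $r\ge r'$ and $C_2^\perp\subseteq C_1$. The code $C_1$ is spanned by the monomials with all $d_i\le r$, and $C_2$ by those with some $d_i<m-r'$. As $m\to\infty$ the rates tend to $R_1,R_2$, and the probability of lying in $C_1$ but not in $C_2$ tends to
\[
\big(R_1^{1/t}+(1-R_2)^{1/t}-1\big)^t .
\]
As $t\to\infty$ this tends to $R_1(1-R_2)$, its value for independent events.

In both cases we now trim the codes. Let $B=RM(\lfloor M/2+A\sqrt M\rfloor,M)$, which contains $B^\perp$, and put
\[
\tilde C_i=(C_i\cap B)+B^\perp .
\]
These monomial codes are still closed under divisors, so they are translation-invariant. Since $\tilde C_2^\perp=(C_2^\perp\cap B)+B^\perp$, the CSS condition is preserved. By Hoeffding's inequality, trimming affects at most a fraction $2e^{-2A^2}+o(1)$ of the monomials.

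The product of the $\tilde C_i$ is a code $\cC_m$ as in Section~\ref{sec:dec}, case (a), with
\[
V_d=\F^{\{i\,:\,\tilde C_i\text{ contains the monomials of degree vector }d\}} .
\]
A polynomial takes values in $W$ exactly when its coefficients do. So $\rho_j(W)=\E\dim(W\cap V_d)$, where the $d_i$ are independent $\mathrm{Bin}(j,1/2)$ variables. Because $m-j=o(\sqrt m)$, replacing $j$ by $m$ changes their law by $o(1)$ in total variation.

Choosing $t$, $A$ and then $m$ suitably thus makes every $\rho_j(W)$ as close to $\Pi_W(\bm R)$ as we wish. Theorem~\ref{thm:dec} then applies to any given finite set of channels in the region, and Lemma~\ref{lem:univ} completes the proof.
\end{proof}

By Theorem~\ref{thm:nec}, this region is optimal for translation-invariant codes, up to its boundary.

\subsection{Permuted RM codes}
Let $\Phi$ be the standard normal distribution function. For $1/2<R<1$, put $a=\Phi^{-1}(R)$ and $\varphi_q=\Phi(-(2q+1)a)$, and define
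\[
\beta(R)=1-2\sum_{q\ge0}(-1)^q\varphi_q .
\]
For example, $\beta(0.8)=0.6115\ldots$

\begin{theorem}\label{thm:perm}
Let $1/2<R<1$.
\begin{enumerate}
\item There is a sequence of RM codes $C$, with rates tending to $R$, and of coordinate permutations $\pi$, such that the pairs $(\pi C,C)$ are CSS and are decodable on all of $\cP(R,R;\beta(R))$.
\item If any sequence of CSS pairs $(\pi C,C)$, with $C$ an RM code of rate tending to $R$, is decodable on $P$, then $I_3\ge\max(1/2,2R-1)$.
\item We have $\beta(R)<R$ and $\beta(R)<\max(1/2,2R-1)+0.044$. If $R\ge3/4$, then $\beta(R)<R^2$.
\end{enumerate}
\end{theorem}

The construction is as follows. Fix a large constant $\ell$, put $L=2^\ell$, and let $T$ permute $\F^\ell$ in a single cycle. Let $K$ run through the powers of two, and set
\[
m=\lceil(K/a)^2\rceil,\qquad r=\lceil(m+K)/2\rceil+\ell .
\]
The rate of $C=RM(r,m+\ell)$ tends to $\Phi(a)=R$. With $g$ as in case (b) at level $m$, define
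\[
\pi(u,v)=(u,T^{g(u)}v),\qquad u\in\F^m,\ v\in\F^\ell,
\]
and $\pi C=\{f\circ\pi:f\in C\}$. The leading term $e_K$ of $g$ is chosen for the following property.

\begin{lemma}\label{lem:supp}
For $s\in\{0,1\}$ and $m_0\le j\le m$, the words of $RM(r,j)$ supported on $\{g=s\}$ form a space of expected dimension at most $2^j(\beta(R)/2+o(1))$, uniformly in $j$.
\end{lemma}

\begin{proof}
Since $g+1$ has the same law as $g$, we may take $s=1$. The dual of a shortened code is the punctured dual code, so the dimension equals
\begin{equation}\label{eq:short}
|\{g=1\}|-\dim\big(g\cdot RM(j-r-1,j)\big).
\end{equation}
The first term has mean $2^{j-1}$.

Let $\Lambda=\F[u_1,\dots,u_j]/(u_1^2,\dots,u_j^2)$. Let $b_i$ be the rank of multiplication by $e_K$ on the degree-$i$ part of $\Lambda$, with $b_i=0$ for $i<0$. If $f$ is multilinear and homogeneous of degree $i$, then $gf$ has degree at most $i+K$, and its part of that degree is the product $e_Kf$ in $\Lambda$. So the subtracted term in \eqref{eq:short} is at least $\sum_{i\le r^*}b_i$, where
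\[
r^*=\min\big(j-r-1,\lfloor\tfrac{m_0-K}2\rfloor\big)=\tfrac{m-K}2+O(J).
\]

Consider the $\F$-linear map that sends a subset of $\{1,\dots,m_0\}$ to the formal sum of its subsets with $K$ fewer elements. Wildon \cite[Thm.~1.2(iii)]{Wi} proved that its kernel on the span of the $i$-sets equals its image from the $(i+K)$-sets, whenever $K$ is a power of two and $2i+K\le m_0$. The transpose of this map is multiplication by $e_K$, which is therefore exact in the same degrees. The remaining $j-m_0$ variables only split $\Lambda$ into copies shifted up in degree, so exactness holds in $\Lambda$ for all $i\le r^*$.

Thus $b_i=\binom ji-b_{i-K}$ in this range, and
\[
2^{-j}\sum_{i\le r^*}b_i=\sum_{q\ge0}(-1)^q\,2^{-j}\binom{j}{\le r^*-qK}.
\]
By the central limit theorem, the $q$th term tends to $(-1)^q\varphi_q$. The terms alternate and decrease in size, so the sum tends to $(1-\beta(R))/2$.
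\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
We write $\beta=\beta(R)$ and take the claims in reverse order.

\emph{Claim 3.} The series $R-\beta=\sum_q(-1)^q(\varphi_q-\varphi_{q+1})$ alternates with strictly decreasing terms, so $\beta<R$.

Next, $\beta\le2R-1+2\Phi(-3a)$. For $R\ge3/4$ we have $2\Phi(-3a)<0.044$. The ratio $2\Phi(-3a)/\Phi(-a)^2$ is below $1$ at $R=3/4$, and it decreases in $a$ because the normal hazard rate increases. Hence $\beta<2R-1+(1-R)^2=R^2$ for $R\ge3/4$.

Finally, $\beta$ is the probability that a standard normal variable lies in $[-a,a]+4a\mathbb Z$. The Fourier series of this square wave gives, with $\pi=3.14\ldots$ in this display only,
\[
\beta=\frac12+\frac2\pi\sum_{q\ge0}\frac{(-1)^q}{2q+1}e^{-(2q+1)^2\pi^2/(8a^2)} .
\]
For $R\le3/4$ we have $a<0.6745$, and the first term bounds $\beta-1/2$ by $0.043$.

\emph{Claim 2.} Once the rate exceeds $1/2$, each of $C_1=\pi C$ and $C_2=C$ contains its own dual. By the CSS condition each also contains the dual of the other. So $C_1\cap C_2$ contains $C_1^\perp+C_2^\perp$, which is its dual, and has rate at least $1/2$. Its rate is also at least $2R-1-o(1)$, by counting dimensions. As at the end of the proof of Theorem~\ref{thm:nec}, decodability bounds this rate by $I_3+o(1)$.

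\emph{Claim 1: the CSS condition.} For any function $f$,
\[
(f\circ\pi)(u,v)=f(u,v)+g(u)\big(f(u,Tv)+f(u,v)\big),
\]
so $\deg(f\circ\pi)\le\deg f+K+\ell$. The words of $(\pi C)^\perp=\pi(C^\perp)$ thus have degree at most $(m+\ell-r-1)+K+\ell\le r$. They lie in $C$, for every $h$.

\emph{Claim 1: rates of subcodes.} Group the $L$ positions that share a value of $u$. The alphabet becomes $V=\F^L\times\F^L$, with noise $P^{\otimes L}$. Put $\tau(x,y)=(x\circ T,y)$. If the users send $f_1\circ\pi$ and $f_2$, the channel input at $u$ is $\tau^{g(u)}X_u$, where $X_u=(f_1(u,\cdot),f_2(u,\cdot))$. This is a $V$-valued polynomial of degree at most $r$ in $u$. It suffices to decode the code $\cC_m$ of all such polynomials, and we check the hypothesis of Theorem~\ref{thm:dec} for it.

Given $\bm W=(W_0,W_1)\ne(0,0)$, put
\[
U=W_0\cap W_1,\quad z=\dim U,\quad w=\tfrac12(\dim W_0+\dim W_1).
\]
Extend a basis of $U$ to a basis of $W_0$ and to a basis of $W_1$. Their union is a basis of $W_0+W_1$. In this basis, a word of $\cC_j(\bm W)$ has $z$ components that are arbitrary words of $RM(r,j)$, and for each $s$ it has $\dim W_s-z$ components supported on $\{g=s\}$. By Lemma~\ref{lem:supp},
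\[
\rho_j(\bm W)\le\rho+o(1),\qquad \rho:=Rz+\beta(w-z).
\]

\emph{Claim 1: capacities of subcodes.} Let $P\in\cP(R,R;\beta)$. Choose $0<\gamma<1$ such that $I_1,I_2,I_{12}/2\ge R+\gamma$ and $I_3\ge\beta+\gamma$. These four quantities refer to one channel use, while $I(W)$ now refers to $L$ uses. We show that for all large $L$,
\begin{equation}\label{eq:goal}
\bar I(\bm W)=\tfrac12\big(I(W_0)+I(\tau W_1)\big)\ge\rho+\gamma/2 .
\end{equation}
Put $I_+=I_{12}-I_3=1-H[\Delta^{(1)}+\Delta^{(2)}]$. This is the capacity from the sum of the two inputs to the sum of the two outputs.

Suppose first that $I_3\ge I_+$. Then $I_3\ge I_{12}/2$, so every subspace of $\F^2$ carries at least $R+\gamma$ bits per dimension. Reveal a uniform element of $W\le V$ one position at a time. Each symbol is uniform on a coset of a subspace of $\F^2$, and the dimensions of these subspaces sum to $\dim W$. The chain rule gives $I(W)\ge(R+\gamma)\dim W$. Since $\beta<R$ and $w\ge1/2$, this proves \eqref{eq:goal}.

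Suppose now that $I_3<I_+$, and let $\sigma(x,y)=x+y$. By restriction to an information set, a binary linear code of dimension $i$ conveys at least $i$ times the capacity of a symmetric channel. Revealing the image under $\sigma$ first, we get
\begin{align}
I(W)&\ge I_+\dim\sigma W+I(W\cap\ker\sigma)\notag\\
&\ge I_+\dim\sigma W+I_3\dim(W\cap\ker\sigma)\label{eq:split}\\
&=I_3\dim W+(I_+-I_3)\dim\sigma W.\notag
\end{align}
Since $T$ is a single cycle, the only nonzero vector killed by both $\sigma$ and $\sigma\tau$ is the all-one vector $\bm1$. Let $\iota=1$ if $\bm1\in U$, and $\iota=0$ otherwise. Then $\dim\sigma U+\dim\sigma\tau U\ge z-\iota$. Applying \eqref{eq:split} to $W_0$ and $\tau W_1$ gives
\begin{align*}
\bar I(\bm W)&\ge I_3(w-z)+\tfrac12I_{12}\,z-\tfrac12(I_+-I_3)\iota\\
&\ge\rho+\gamma w-\tfrac12(1-I_3)\iota .
\end{align*}
This proves \eqref{eq:goal} if $\iota=0$ or $w\ge1/\gamma$.

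In the remaining case, $N=W_0\cap\ker\sigma$ contains $\bm1$ and has dimension less than $2/\gamma$. Its elements have the form $(x,x)$, and each of the $L$ coordinates of $x$ is a nonzero linear form on $N$. One form therefore occurs at least $L2^{-2/\gamma}$ times. This bit is repeated that often over a channel of capacity $I_3>0$, so for large $L$ the output has mutual information at least $1-\gamma$ with it. Hence
\[
I(N)\ge1-\gamma+I_3(\dim N-1).
\]
Using this in \eqref{eq:split} adds $(1-I_3-\gamma)/2$ to our bound on $\bar I(\bm W)$. Since $w\ge1$ here, \eqref{eq:goal} follows.

Given a finite subset of $\cP(R,R;\beta)$, choose $L$ large enough for all its members. By Theorem~\ref{thm:dec}, the sum of their error probabilities tends to zero on average over $h$. Fix an $h$ that does at least as well as the average. Lemma~\ref{lem:univ} completes the proof.
\end{proof}

\subsection{Quantum Pauli channels}
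For a CSS pair, recovering both codewords on the Q-MAC amounts to recovering the Pauli error from its syndrome \cite{ASAU}. Theorems~\ref{thm:tensor} and~\ref{thm:perm} therefore give sequences of quantum codes that correct every Pauli channel in the stated regions.

Like the converse in \cite{ASAU}, our converses concern recovery of the whole error. A degenerate decoder needs the error only modulo the stabilizer $C_2^\perp\times C_1^\perp$. A weaker form of the obstruction survives.

\begin{remark}
Consider CSS pairs whose quantum rate tends to $Q$ and whose intersection has rate at least $\omega-o(1)$. If degenerate decoding succeeds with probability $1-o(1)$, then
\[
Q\le I_3\,(1-\omega+Q).
\]
To see this, send $(\bm c,\bm c)$ with $\bm c$ uniform in $C_1\cap C_2$. The decoder determines $\bm c$ modulo $S=C_1^\perp\cap C_2^\perp$, which accounts for $nQ-o(n)$ bits. The code $S$ has dimension at least $n(\omega-Q)-o(n)$. Given the coset, an information set of $S$ conveys a further $I_3\dim S$ bits. The total is at most $nI_3$.

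For translation-invariant pairs, Theorem~\ref{thm:nec} turns this into
\[
Q\le I_3\big(1-(1-R_1)(1-R_2)\big).
\]
On pure $Y$ noise the hashing rate is $I_3$. So when $I_3>0$ and the limiting rates $R_1,R_2$ are below $1$, such codes miss the hashing rate even with degenerate decoding.
\end{remark}

\section{Discussion}

\subsection{Remaining room for variants of RM codes}
The tensor overlap $R_1R_2$ of \cite{ASAU} cannot be lowered by any other choice of monomials, or by any other linear modification, that keeps the common translation symmetry. When $R_1+R_2\ge1$, the CSS condition costs nothing within this class.

For permutations a gap remains. We do not know where the best constraint lies between $\max(1/2,2R-1)$ and $\beta(R)$. Claim~2 of Theorem~\ref{thm:perm}, applied to pure $Y$ noise, does show that for $1/2<R<3/4$ no CSS-preserving permutation attains the full MAC region.

Our permutation is analyzed only for equal rates, and only for lengths at which $K$ is a power of two. Its polynomial $h$ is obtained by averaging. Unequal rates, an explicit choice of $h$, and efficient decoding are left open.

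\begin{thebibliography}{99}
\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{AS} E. Abbe and C. Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. FOCS}, 2023, arXiv:2304.02509.
\bibitem{ASAU} D. Abdelhadi, C. Sandon, E. Abbe, and R. Urbanke, ``Reed-Muller codes for quantum Pauli and multiple access channels,'' arXiv:2506.08651, 2025.
\bibitem{CS} A. R. Calderbank and P. W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol. 54, 1996.
\bibitem{St} A. M. Steane, ``Error correcting codes in quantum theory,'' \emph{Phys. Rev. Lett.}, vol. 77, 1996.
\bibitem{ASS} E. Abbe, C. Sandon, and O. Sprumont, ``Tensor Reed-Muller codes: Achieving capacity with quasilinear decoding time,'' arXiv:2601.16164, 2026.
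\bibitem{DO} A. Delgado Ortiz, ``Intersection problem for the class of Reed-Muller codes,'' Ph.D. dissertation, Auburn University, 2009.
\bibitem{PR} H. D. Pfister and G. Reeves, ``From symmetry to capacity: Nested codes on binary memoryless symmetric channels,'' arXiv:2504.15394.
\bibitem{BL} M. Ben-Or and N. Linial, ``Collective coin flipping, robust voting schemes and minima of Banzhaf values,'' in \emph{Proc. FOCS}, 1985.
\bibitem{Wi} M. Wildon, ``The multistep homology of the simplex and representations of symmetric groups,'' \emph{Math. Proc. Cambridge Philos. Soc.}, 2020, arXiv:1803.00465.
\bibitem{Ha} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\bibitem{Kl} D. J. Kleitman, ``Families of non-disjoint subsets,'' \emph{J. Combin. Theory}, vol. 1, 1966.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
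\bibitem{SS} O. Sberlo and A. Shpilka, ``On the performance of Reed-Muller codes with respect to random errors and erasures,'' in \emph{Proc. SODA}, 2020.
\end{thebibliography}
\end{document}
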